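# Ranking and Efficiency of the Compound Oracle in Multiple Testing With Heterogeneous Alternatives

Claude

*Autonomous unpublished manuscript*

For tests of one null against one alternative, Copas showed that admissible symmetric rules reject in the order of the likelihood ratios. We ask what order remains when each hypothesis has its own alternative. For independent tests with a common null and positive densities, we study the compound oracle, the best symmetric rule when the component distributions are known up to permutation. On every data set, the reciprocal of its test statistic is a convex nondecreasing function of the vector of likelihood ratios. For normal shift and Student statistics, the oracle therefore uses just two data-dependent cutoffs, although admissible rules need not. We then bound what the movement of these cutoffs can gain. For unit-variance normal statistics with fixed means, no symmetric rule improves on the total weighted classification risk of the local false discovery rate oracle by more than $C(1+\lambda)$, provided that the latter rejects a true null with probability at most 1/2. Here $\lambda$ is the cost of a false positive, and $C$ depends on neither the means nor the number of tests.

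KEY WORDS: Compound decision rule; Convex likelihood ratio; False discovery rate; Local false discovery rate; Permanent; Weighted classification.

## 1. INTRODUCTION

A multiple-testing procedure must decide which hypotheses are the most promising and how many of them to reject. Sun and Cai (2007) treated both decisions within the compound decision theory of Robbins (1951). Their oracle thresholds the local false discovery rate (Lfdr) of Efron, Tibshirani, Storey, and Tusher (2001). With normal alternatives on both sides of the null, it rejects below one cutoff and above another. To explain why ranking by two-sided $p$ values is inefficient, they appealed to Copas (1974): in a dichotomy, an admissible symmetric rule must follow the order of the likelihood ratios.

That argument applies because their nonnull cases are independent draws from one mixture. If the effects are fixed, or have different distributions, the problem is no longer a dichotomy. The Lfdr rule is still the best rule that applies one function to each observation separately. The best symmetric rule, which we call the *compound oracle*, instead weighs all $m!$ assignments of the $m$ observations to their distributions. Its ranking can be surprising. It may prefer $z=0$ to $z=3$, and then reverse this preference when a third observation moves (Example 1).

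In this article we ask whether this ranking obeys any law like that of Copas. For instance, can the compound oracle reject a $z$ value while accepting both a smaller and a larger one?

For independent tests with a common null and positive densities, we show that the law is *convexity* (Theorem 1). If the likelihood ratio vector of a case is dominated by an average of those of other cases, then that case cannot rank ahead of them all. This holds exactly, for every $m$ and every data set. When the statistics are real and the likelihood ratios are convex, two data-dependent cutoffs therefore suffice at any given configuration (Theorem 2).

We next ask how much is lost by fixing the cutoffs, as Sun and Cai do. For unit-variance normal statistics with arbitrary fixed means, the loss is a *bounded number of weighted errors*, provided that the Lfdr rule has per-test size at most 1/2 (Theorem 3). The classical bound for classification loss is of order $\sqrt m$ and requires finitely many component distributions (Hannan and Huang 1972). The recent bounds of Liang and Han (2025) concern squared error and grow with the range of the means.

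Section 2 defines the two oracles. Sections 3 and 4 treat ranking and efficiency, and each closes with a comparison to earlier work. Section 5 gives examples that mark the limits of the ordering results, and Section 6 lists open problems. The proofs are in the Appendix.

## 2. THE HETEROGENEOUS COMPOUND DECISION PROBLEM

Let $(\theta_j,X_j)$, $j=1,\dots,m$, be independent, with
$$\theta_j\sim\text{Bernoulli}(p_j),\qquad X_j\mid\theta_j\sim(1-\theta_j)f_0+\theta_jf_j. \tag{1}$$
The densities are positive and finite on a common sample space. The $p_j$ lie in $[0,1]$ and are neither all 0 nor all 1. The model of Sun and Cai is the case in which $(p_j,f_j)$ does not depend on $j$. Fixed effects correspond to $p_j\in\{0,1\}$. We call the unordered list of pairs $(p_j,f_j)$ the *configuration*.

A rule $\boldsymbol\delta(\mathbf x)\in\{0,1\}^m$, possibly randomized, is *symmetric* if $\boldsymbol\delta(\tau\mathbf x)$ and $\tau\boldsymbol\delta(\mathbf x)$ have the same law for every permutation $\tau$. Let $N_{10}$, $N_{11}$, and $N_{01}$ count its false rejections, true rejections, and missed nonnulls. Put $R=N_{10}+N_{11}$ and $S=m-R$. The false discovery and nondiscovery rates and their marginal versions are
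$$\text{FDR}=E\frac{N_{10}}{R\vee1},\quad \text{FNR}=E\frac{N_{01}}{S\vee1},\quad \text{mFDR}=\frac{EN_{10}}{ER},\quad \text{mFNR}=\frac{EN_{01}}{ES},$$
with $0/0=0$. For $\lambda>0$, the classification risk is
$$\mathcal R_\lambda(\boldsymbol\delta)=E(\lambda N_{10}+N_{01}).$$
This is a total over the tests and is not divided by $m$. Throughout, $t=1/(1+\lambda)$.

Among rules that apply one function to each $x_i$, the risk is minimized by the *simple oracle*
$$\delta^{SO}_i=I\{\text{Lfdr}(x_i)<t\},\qquad \text{Lfdr}(x)=\frac{\sum_j(1-p_j)f_0(x)}{\sum_j\{(1-p_j)f_0(x)+p_jf_j(x)\}}. \tag{2}$$
This is the rule of Sun and Cai for the averaged model. For fixed effects it is also the procedure of Storey (2007).

Let $\Pr^*$ refer to the model in which the pairs $(\theta_j,X_j)$ are shuffled by a uniform random permutation. Shuffling does not change the joint law of the error counts of a symmetric rule. The best symmetric rule is therefore the Bayes rule under $\Pr^*$, the *compound oracle*
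$$\delta^{CO}_i=I(T_i<t),\qquad T_i=\Pr{}^*(\theta_i=0\mid\mathbf x). \tag{3}$$
This representation is known; see Greenshtein and Ritov (2009) and Weinstein (2021).

Define the row vectors
$$q=(1-p_j)_{j\le m},\qquad a_i=\big(1-p_j+p_jf_j(x_i)/f_0(x_i)\big)_{j\le m}.$$
Summing over permutations gives
$$T_i=\frac{\operatorname{per}(a_1,\dots,a_{i-1},q,a_{i+1},\dots,a_m)}{\operatorname{per}(a_1,\dots,a_m)}>0, \tag{4}$$
where per is the permanent of the matrix with the given rows.

## 3. THE RANKING OF THE COMPOUND ORACLE

### 3.1 Arbitrary Alternatives

Let $L(x)=(f_j(x)/f_0(x):p_j>0)$ be the vector of likelihood ratios. Inequalities between vectors are coordinatewise.

**Theorem 1** (Convex ordering). In model (1), the following hold for every data set $\mathbf x$.

(a) There is a convex, coordinatewise nondecreasing function $\psi$, depending on $\mathbf x$ and the configuration, such that $1/T_i=\psi\{L(x_i)\}$ for all $i$.

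(b) If $L(x_i)\le\sum_l\gamma_lL(x_l)$, where the $\gamma_l\ge0$ sum to 1, then
$$\frac1{T_i}\le\sum_l\frac{\gamma_l}{T_l}.$$

(c) For each $i$ there is a mixture $h_i$ of the alternative densities such that
$$\frac{h_i(x_i)}{f_0(x_i)}>\frac{h_i(x_l)}{f_0(x_l)}\qquad\text{whenever }T_i<T_l.$$

*Remark 1.* By part (c), each discovery of the compound oracle has a larger likelihood ratio than every accepted case, under some mixture of the alternatives. With a single alternative this is the ordering of Copas. In general the mixture must vary with the discovery (Example 2).

*Remark 2.* It is immediate from (4) that $1/T_i$ is affine in $L(x_i)$ when the other observations are held fixed. The coefficients change with $i$, however, so this fact does not compare two hypotheses in the same data set. Theorem 1 makes that comparison.

### 3.2 Convex Likelihood Ratios

We say that the *convex likelihood ratio* (CLR) condition holds if the $X_j$ have Lebesgue densities on a convex subset of $\mathbb R^d$ and each coordinate of $L$ is convex there. It covers the following cases.

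a. The null is $\mathrm N(\mu_0,\sigma_0^2)$ and the alternatives are $\mathrm N(\mu_j,\sigma_j^2)$ with $\sigma_j\ge\sigma_0$.

b. The statistics are multivariate normal with a common covariance matrix.

c. The statistics $Y_j$ are Student statistics with common degrees of freedom $\nu$ and arbitrary noncentralities $\mu_j$, which vanish under the null. On the scale $x=y/\sqrt{\nu+y^2}$, the likelihood ratio is $e^{-\mu_j^2/2}Ee^{\mu_jxW}$ with $W\sim\chi_{\nu+1}$, and this is convex in $x$.

Call a rule *convex* if, almost surely, no rejected observation lies in the convex hull of the accepted ones. For $d=1$, such a rule rejects some of the smallest and some of the largest observations and nothing else. This two-cutoff form is preserved by increasing transformations, including the conversion of Student statistics to $z$ values.

Under CLR, $\psi\circ L$ is convex, so $\boldsymbol\delta^{CO}$ is a convex rule. Convex rules also suffice for other criteria.

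**Theorem 2** (Sufficiency of convex rules). Fix a configuration satisfying CLR, and let $\boldsymbol\delta$ be any symmetric rule.

(a) Some symmetric convex rule makes the same number of rejections as $\boldsymbol\delta$ on every data set and has no larger FDR, FNR, mFDR, mFNR, or $\mathcal R_\lambda$ at that configuration.

(b) For any function $\kappa$ with nonnegative integer values, some symmetric convex rule makes the same number of rejections as $\boldsymbol\delta$ on every data set and has no larger $\Pr\{N_{10}>\kappa(R)\}$ at that configuration.

In part (b), $\kappa=0$ gives the familywise error rate. The choice $\kappa(r)=\lfloor\alpha r\rfloor$ gives the probability that the false discovery proportion exceeds $\alpha$.

### 3.3 Connection to Work of Copas (1974) and Others

Rosset, Heller, Painsky, and Aharoni (2018) proved an ordering result like that of Copas for strong error control, again with a common alternative. In that setting it is enough to compare two observations at a time. Under two-sided normal alternatives, no two distinct vectors $L(x)$ are comparable. We therefore use an inequality among several observations, derived from Alexandrov's inequality for permanents.

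Weinstein (2021) showed that the best symmetric FDR rule thresholds the $T_i$. Xiang, Soloff, and Fithian (2025) compared these statistics with the Lfdr in large samples. Theorem 1 describes their order at finite $m$. Convex acceptance regions for a single test go back to Birnbaum (1955). That convexity concerns different possible values of one statistic, as in Remark 2.

In one respect the theorem of Copas says more, since it covers all admissible rules. Example 3 shows that the two-cutoff property does not extend that far.

## 4. THE EFFICIENCY OF FIXED CUTOFFS

### 4.1 Classification Risk

For real statistics under CLR, the two oracles differ only in whether their cutoffs depend on the data. This already gives a bound that is free of the configuration.

**Proposition 1.** Under CLR with $d=1$,
$$\mathcal R_\lambda(\boldsymbol\delta^{SO})-\mathcal R_\lambda(\boldsymbol\delta^{CO})\le4\max(1,\lambda)\sqrt m.$$

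For normal means, the dependence on $m$ disappears as well.

**Theorem 3** (Bounded gain). There is an absolute constant $C$ with the following property. Let $Z_j\sim\mathrm N(\mu_j,1)$, $j=1,\dots,m$, be independent, with fixed means and $\theta_j=I(\mu_j\ne0)$. Suppose that $m_0$ of the means are zero, where $1\le m_0<m$. If $\boldsymbol\delta^{SO}$ rejects a given true null with probability at most 1/2, then every symmetric rule satisfies
$$\mathcal R_\lambda(\boldsymbol\delta)\ge\mathcal R_\lambda(\boldsymbol\delta^{SO})-C(1+\lambda).$$

The nonzero means may be arbitrarily large or small, all distinct, and of either sign. The constant produced by the proof is large, and we have not tried to optimize it.

*Remark 3.* The bound cannot be replaced by one that vanishes as $m\to\infty$. For means $(0,2)$ and $\lambda=1$, the simple oracle has risk $2\Phi(-1)$, whereas accepting only the smallest observation has risk $2\Phi(-\sqrt2)$. The difference exceeds .15. It still does so after any number of sufficiently large means are added.

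### 4.2 mFDR Control

In the setting of Theorem 3, the mFDR of rule (2) is continuous in $t$ and runs from 0 to $m_0/m$. Thus each level $\alpha\in(0,m_0/m)$ is attained at some cutoff $t<1$. We have $t>\alpha$, because the mFDR is an average of Lfdr values below $t$.

**Theorem 4.** In the normal means model of Theorem 3, let $0<\alpha\le m_0/(2m)$, and choose $t$ so that $\boldsymbol\delta^{SO}$ has mFDR equal to $\alpha$. Every symmetric rule with $\text{mFDR}\le\alpha$ satisfies
$$EN_{11}(\boldsymbol\delta)\le EN_{11}(\boldsymbol\delta^{SO})+\frac C{t-\alpha},\qquad \text{mFNR}(\boldsymbol\delta)\ge\text{mFNR}(\boldsymbol\delta^{SO})-\frac{2C}{m_0(t-\alpha)}.$$

The cutoff $t$ depends only on $\alpha$ and the empirical distribution of the means. Whenever $t-\alpha$ stays away from zero, the oracle of Sun and Cai is thus optimal among all symmetric rules to within a bounded number of true discoveries.

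### 4.3 Connection to Work on Simple and Symmetric Oracles

In terms of total risk, Hannan and Robbins (1955) obtained a gap of $o(m)$ for a dichotomy. Hannan and Huang (1972) obtained $O(\sqrt m)$ for a finite family, with constants that depend on the family. For squared error and bounded normal means, Greenshtein and Ritov (2009) obtained $O(1)$. Building on Han and Niles-Weed (2024), Liang and Han (2025) obtained $O(h^4\wedge h\log^{3/2}m)$ for squared error and means in $[-h,h]$. Theorem 3 concerns the testing loss and involves no such range.

Its proof compares the laws of samples from which one observation has been removed. Greenshtein and Ritov made such comparisons by averaging likelihood ratios over coordinates, and a related device appears in the analysis of shuffled data by Feldman, McMillan, and Talwar (2020). We remove the dependence on the means by passing through an intermediate density adapted to the point at which the decision is made.

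## 5. EXAMPLES

*Example 1* (The ranking is compound). Take three unit-variance normal statistics with means $0$, $-1$, and $1$. By (4), $T_i$ is proportional to $\cosh(z_j-z_l)$, where $j$ and $l$ are the other two indices, and $\sum_iT_i=1$. In the first row of Table 1, the compound oracle ranks $z=0$ first, although the Lfdr ranks it last. Moving the middle observation reverses the order of the other two. As Theorem 1 requires, the middle observation is never first.

Table 1. The two oracle statistics in Example 1

| $z$ values | Lfdr | $T$ |
|---|---|---|
| 0, 2, 3 | .452, .180, .076 | .100, .655, .245 |
| 0, 1, 3 | .452, .348, .076 | .245, .655, .100 |

*Example 2* (One mixture is not enough). Take three bivariate normal statistics with identity covariance and means $(0,0)$, $(1,0)$, and $(0,1)$, the first being the null. Suppose that the observed vectors $L(x_i)$ are $(5,1)$, $(1,5)$, and $(4,4)$. Then $T=(24,24,26)/74$, so at $t=1/3$ exactly the first two cases are rejected. Under any mixture of the alternatives, the third likelihood ratio is 4 and the first two sum to 6. No single likelihood ratio threshold gives this decision.

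*Example 3* (Admissible rules need not be convex). Let $Z_j\sim\mathrm N(\mu_j,1)$ for $j=1,2,3$, and let $\lambda=3$. Put the uniform prior on the six permutations of $(0,1,1)$ and $(0,-1,-1)$. The posterior null probabilities sum to 1 and are proportional to $\cosh(\sum_{l\ne i}z_l)$. They are nonconstant and analytic, so the Bayes rule is unique up to Lebesgue null sets. This symmetric rule is therefore admissible over $\boldsymbol\mu\in\mathbb R^3$. At $\mathbf z=(-2,0,2)$, the probabilities are $(.441,.117,.441)$. On a neighborhood of this point the rule rejects *only the middle observation*.

## 6. DISCUSSION

With heterogeneous alternatives, the likelihood ratio ordering of the oracle survives as a convex ordering. For normal means, the two-cutoff form of the Sun–Cai rule is exactly optimal among symmetric rules at each configuration. Under the size condition, fixing the cutoffs costs a bounded number of errors. These are statements about oracles, and we have not proposed a data-driven procedure. However, wherever Theorem 3 applies, a regret bound against the simple oracle becomes one against all symmetric rules after adding $C(1+\lambda)$.

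Theorem 4 is specific to the marginal error rates. Under FDR control the optimal threshold depends on the data even in the two-group model (Heller and Rosset 2021), and the resulting gain in FNR need not vanish (Nie and Wu 2023).

We do not know the best constant in Theorem 3, or whether that theorem holds for Student or multivariate statistics. It would also be useful to know whether two cutoffs suffice for interval null hypotheses, where the null cases no longer share one density.

## APPENDIX: PROOFS

### Proof of Theorem 1

We use Alexandrov's inequality (van Lint and Wilson 2001, chap. 12). Let $B(u,v)$ be the permanent of a square matrix with rows $u$, $v$, and further fixed rows with positive entries. If $u$ has positive entries and $v$ is any real vector, then
$$B(u,v)^2\ge B(u,u)B(v,v). \tag{A.1}$$

**Lemma A.1.** Let $U$ be a nonnegative $k\times(k+n)$ matrix, $n\ge1$, and let $a_0,\dots,a_n$ be nonnegative rows of length $k+n$. Let $F_i$ be the permanent formed from $U$ and all $a_l$ with $l\ne i$. Suppose that all $F_i>0$ and that $a_0\le\sum_{i=1}^n\gamma_ia_i$ with $\gamma_i\ge0$. Then
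$$\frac1{F_0}\le\sum_{i=1}^n\frac{\gamma_i}{F_i}.$$

*Proof.* Since $F_1>0$, we have $a_0\ne0$ and hence $\sum\gamma_i>0$. Add $\varepsilon$ to all entries of $U,a_1,\dots,a_n$, and add $\varepsilon\sum\gamma_i$ to those of $a_0$. The hypotheses are preserved, so by continuity we may assume that all entries are positive.

For $i,j\ge1$, let $G_{ij}$ be the permanent formed from $U,a_1,\dots,a_n$ with $a_i$ replaced by $a_j$. For $i\ne j$, define $B$ by taking as fixed rows $U$ and the $a_l$ with $l\notin\{0,i,j\}$. Then
$$B(a_i,a_j)=F_0,\quad B(a_0,a_j)=F_i,\quad B(a_0,a_i)=F_j,\quad B(a_j,a_j)=G_{ij}.$$
The vector $v=a_j/F_i-a_i/F_j$ satisfies $B(a_0,v)=0$, so (A.1) gives $B(v,v)\le0$. That is,
$$\frac{G_{ij}}{F_i^2}+\frac{G_{ji}}{F_j^2}\le\frac{2F_0}{F_iF_j},$$
a form of Fenchel's inequality from convex geometry. For $i=j$ this holds with equality.

The permanent is linear and nondecreasing in each row, so $F_i\le\sum_j\gamma_jG_{ij}$. With $\Gamma=\sum_i\gamma_i/F_i>0$, we obtain
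$$\Gamma=\sum_i\frac{\gamma_iF_i}{F_i^2}\le\sum_{i,j}\gamma_i\gamma_j\frac{G_{ij}}{F_i^2}\le F_0\Gamma^2.$$
Hence $\Gamma\ge1/F_0$. ∎

Return to the rows $a_1,\dots,a_m$ in (4), and fix $i$. Consider minimizing $\sum_l\gamma_l/T_l$ subject to $\gamma\ge0$ and $\sum_l\gamma_la_l\ge a_i$. The $i$th unit vector is feasible and has value $1/T_i$. No feasible $\gamma$ has a smaller value. This is clear if $\gamma_i\ge1$. Otherwise, apply Lemma A.1 with $U=q$ to
$$a_i\le\sum_{l\ne i}\frac{\gamma_l}{1-\gamma_i}a_l.$$

By linear programming duality, there is a vector $w_i\ge0$ with
$$\langle w_i,a_i\rangle=1/T_i,\qquad\langle w_i,a_l\rangle\le1/T_l\quad\text{for all }l.$$
Now $\langle w_i,a_l\rangle=\psi_i\{L(x_l)\}$, where
$$\psi_i(v)=\langle w_i,q\rangle+\sum_{j:p_j>0}w_{ij}p_jv_j.$$
The function $\psi=\max_i\psi_i$ proves (a), and (b) follows from (a).

If $T_i<T_l$, then $\psi_i\{L(x_i)\}>\psi_i\{L(x_l)\}$. In particular, the numbers $w_{ij}p_j$ are not all zero, and normalizing them gives the mixture in (c). If there is no such $l$, any mixture will do. ∎

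### Proof of Theorem 2

Fix a data set with distinct observations, and let $r$ be the number of rejections made by $\boldsymbol\delta$. For a set $A$ of $r$ indices, define its cost in the two parts by
$$\text{(a)}\ \ \sum_{i\in A}T_i,\qquad\qquad\text{(b)}\ \ \Pr{}^*\Big\{\sum_{i\in A}(1-\theta_i)>\kappa(r)\,\Big|\,\mathbf x\Big\}.$$
Among the sets of least cost, keep those that maximize $\sum_{i\in A}\|x_i\|^2$, and reject one of these chosen uniformly. This rule is symmetric.

In (b), its error probability is no larger by construction. In (a), it does not increase $E\{g(R)N_{10}\}$ for any $g\ge0$. The same holds for $E\{g(R)N_{01}\}$, because $N_{01}=\sum_j\theta_j-R+N_{10}$. This covers all the listed criteria.

It remains to prove convexity. Suppose that the chosen set $A$ contains an index $i$ for which $x_i=\sum_{l\notin A}\gamma_lx_l$ is a convex combination. By CLR, $a_i\le\sum_{l\notin A}\gamma_la_l$. Put $A'=A\setminus\{i\}$. We claim that, as $l$ ranges over the complement of $A'$, the cost of $A'\cup\{l\}$ is a strictly increasing affine function of a permanent $F_l$ of the kind in Lemma A.1.

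In (a), this follows from (4), with $U$ consisting of $q$ and the rows $a_k$, $k\in A'$.

In (b), write $\kappa=\kappa(r)$. The cost is a term free of $l$ plus
$$\Pr{}^*(\theta_l=0\text{ and }A'\text{ contains exactly }\kappa\text{ nulls}\mid\mathbf x). \tag{A.2}$$
Append $\kappa$ columns, and pad the rows $a_k$, $k\notin A'$, with zeros. Let $U$ consist of $\kappa+1$ copies of $(q,0,\dots,0)$ and the rows $(a_k-q,1,\dots,1)$, $k\in A'$. Expanding $F_l$ along the new columns selects the $\kappa$ null members of $A'$. Thus $F_l$ equals $\kappa!\operatorname{per}(a_1,\dots,a_m)$ times (A.2), which proves the claim.

In both parts, the rows outside $U$ have the same pattern of zeros. The $F_l$ are therefore either all zero or all positive. Minimality of the cost gives $F_i\le F_l$ for $l\notin A$. In the positive case, Lemma A.1 then forces $F_l=F_i$ whenever $\gamma_l>0$, and in the zero case this equality is trivial.

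By strict convexity of the squared norm, some $l$ with $\gamma_l>0$ has $\|x_l\|>\|x_i\|$. Exchanging $i$ for $l$ keeps the cost and increases the sum of squared norms. This contradicts the choice of $A$. ∎

### Proof of Proposition 1

Put $\xi_j=\theta_j-\lambda(1-\theta_j)$. Accepting exactly the observations in an interval $J$ incurs the loss
$$\sum_j\{\lambda(1-\theta_j)+\xi_jI(X_j\in J)\}.$$
For fixed $J$, its expectation is at least $\mathcal R_\lambda(\boldsymbol\delta^{SO})$. The compound oracle uses a data-dependent $J$. By symmetrization with independent random signs $\epsilon_j$, the difference of the risks is at most
$$E\sup_J\sum_j\big[E\{\xi_jI(X_j\in J)\}-\xi_jI(X_j\in J)\big]\le2E\sup_J\sum_j\epsilon_j\xi_jI(X_j\in J).$$
Condition on the pairs $(\theta_j,X_j)$. Let $W_0=0,W_1,\dots,W_m$ be the partial sums of the $\epsilon_j\xi_j$, taken in the order of the $X_j$. The last supremum is at most $\max_kW_k-\min_kW_k$. By symmetry and Lévy's maximal inequality, this has mean at most $2E|W_m|\le2\max(1,\lambda)\sqrt m$. ∎

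### Proof of Theorem 3

We write the gain of a symmetric rule as an integral over the value $z$ of the observation being tested. Three lemmas bound the integrand, and a final step integrates the bound.

The symbols $\lesssim$ and $\asymp$ hide absolute constants only. The index $j$ runs over the nonnull cases, $\phi$ is the standard normal density, and $f_j(z)=\phi(z-\mu_j)$. Put
$$\Lambda(z)=\lambda m_0\phi(z),\qquad r_j=f_j/\Lambda,\qquad r=\sum_jr_j.$$
Since $r_j(z+u)=r_j(z)e^{\mu_ju}$, the function $r$ is strictly convex and unbounded. The simple oracle accepts on the interval $J=\{r\le1\}$, which has one or two finite endpoints. Its null probability is at least 1/2, so its length exceeds 1.

Let $s=s(z)$ be the distance from $z$ to the nearest finite endpoint. We ignore the endpoints themselves, and define
$$M=1+|z|,\qquad K=132(M+1/s),\qquad b_j=\min(\mu_j^2,|\mu_j|,M).$$
Finally, let $\Psi(y)=\min(\sqrt y,1/y)$. Then $\Psi\le1$ and $\int_0^\infty\Psi(y)\,dy/y=3$. Also, $y\asymp y'$ implies $\Psi(y)\asymp\Psi(y')$.

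**Lemma A.2.** Let $H,x>0$. If $W$ is a sum of independent variables with values in $[0,2H]$ and $\operatorname{var}W\le32Hx$, then
$$E(|W-EW|-x)_+\lesssim H\Psi(x/H).$$

*Proof.* Put $v=\operatorname{var}W$ and $y=x/H$. The left side is at most $\sqrt v\lesssim H\sqrt y$. It is also at most
$$E(W-EW)^4/x^3\le(3v^2+4H^2v)/x^3\lesssim H(y^{-1}+y^{-2}).$$
Use the first bound for $y\le1$ and the second for $y>1$. ∎

**Lemma A.3.** For each $z$ there are $\eta\in(0,1]$ and weights $0\le\omega_j\le f_j(z)$ with the following properties.

(a) If $z\in J$, then $\omega_j=f_j(z)$ and $\sum\omega_j=(1-\eta)\Lambda$. If $z\notin J$, then $\sum\omega_j=(1+\eta)\Lambda$.

(b) $\sum\omega_jb_j\le\eta K\Lambda$.

(c) Away from the endpoints, $\eta(z)$ is locally Lipschitz, and $|\eta'|\le\eta/s$ almost everywhere.

(d) Within distance 1/2 of a given endpoint, $\eta=D(s)$ for a function satisfying $D(s')\ge D(s)/2$ whenever $s\le s'\le1/2$.

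*Proof.* By reflection, assume that the endpoint $c$ nearest to $z$ is the right endpoint of $J$.

First let $z=c-s\in J$. Take $\omega_j=f_j(z)$ and $\eta=1-r(z)$. With $u=\max(s,1/2)$, both $z+s$ and $z-u$ lie in $J$. The function $\chi(x)=e^x-1-x$ satisfies $\chi(x)\ge\min(x^2,|x|)/e$. Hence
$$\begin{aligned}1-r(z)&\ge\frac{u\,r(z+s)+s\,r(z-u)}{u+s}-r(z)=\sum_jr_j(z)\frac{u\chi(\mu_js)+s\chi(-\mu_ju)}{u+s}\\&\ge\frac s{2eu}\sum_jr_j(z)\min(\mu_j^2u^2,|\mu_j|u)\ge\frac s{11}\sum_jr_j(z)\min(\mu_j^2,|\mu_j|).\end{aligned} \tag{A.3}$$
This proves (a) and (b) on $J$.

Now let $z=c+s\notin J$, and this time put $u=\min(s,1/2)$. Define
$$D(u)=1-r(c-u),\qquad\tilde\eta=\frac suD(u),\qquad v_j=\Big[r_j(c)+\frac su\{r_j(c)-r_j(c-u)\}\Big]_+.$$
Convexity of $r_j$ gives $v_j\le r_j(z)$. Also, $\sum v_j\ge1+\tilde\eta$ and $v_j\le(2s/u)r_j(c)$. Thus (a) holds with
$$\eta=\min(1,\tilde\eta),\qquad\omega_j=\frac{(1+\eta)\Lambda v_j}{\sum_lv_l}\le\Lambda v_j\le f_j(z).$$

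For (b), split the indices according to the size of $\mu_ju$. If $\mu_ju\le1$, then $r_j(c)\le e\,r_j(c-u)$. Applying (A.3) at the point $c-u$ gives
$$\sum_{\mu_ju\le1}r_j(c)b_j\le30D(u)/u.$$
Since $c-2u\in J$, we also have
$$D(u)\ge\frac{r(c)+r(c-2u)}2-r(c-u)=\frac12\sum_jr_j(c)(1-e^{-\mu_ju})^2\ge\frac16\sum_{\mu_ju>1}r_j(c).$$
Using $b_j\le M$ and $1/u\le1/s+2M$, we obtain
$$\sum_jv_jb_j\le\frac{2s}u\Big(\frac{30}u+6M\Big)D(u)\le K\tilde\eta.$$
This proves (b) when $\tilde\eta\le1$. Otherwise $\eta=1$, and $\sum\omega_jb_j\le2M\Lambda\le K\Lambda$.

Inside $J$, the function $\eta=1-r$ is concave and nonnegative on $[z-s,z+s]$, which gives (c). Outside $J$, we have $\eta=D(s)$ for $s\le1/2$, and the same argument applies. For $s\ge1/2$, we have $\eta=\min\{1,2sD(1/2)\}$, for which (c) is immediate. Finally, $D$ is concave and nonnegative on $[0,1]$. Therefore $D(s')\ge D(s)(1-s')/(1-s)$, which gives (d). ∎

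Let $P_j$ be the law of the unordered sample with $Z_j$ removed. Let $P_0$ be its law with one null observation removed. We write $Ph$ for the expectation of $h$ under $P$.

**Lemma A.4.** Fix $z$, and take $\eta$ and $\omega_j$ from Lemma A.3. Put $\sigma=1$ if $z\in J$ and $\sigma=-1$ otherwise. Let $H=(1+\lambda)K$ and $y=\eta\Lambda/H$. For every function $0\le h\le1$ of an unordered sample of size $m-1$,
$$\sigma\Big(\sum_j\omega_jP_jh-\Lambda P_0h\Big)\lesssim H\Psi(y).$$

*Proof. Step 1: An intermediate density.* Define
$$g_j(x)=\frac1{I_j}\min\Big\{\frac{f_j(x)}{f_j(z)},\frac{\phi(x)}{\phi(z)}\Big\},$$
where $I_j$ is the normalizing constant. The Mills ratio $\mathcal M=(1-\Phi)/\phi$ is decreasing, and $\mathcal M(x)\ge1/(1+x)$ for $x\ge0$. For $\mu_j>0$, we have $I_j=\mathcal M(z)+\mathcal M(\mu_j-z)$, and one of the two arguments is at most $\mu_j/2$. Treating $\mu_j<0$ by reflection, we obtain
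$$1/I_j\le\min(M,1+|\mu_j|/2),\qquad\text{and so}\qquad\min(1,\mu_j^2)/I_j\le2b_j.$$

The two likelihood ratios of $g_j$ are
$$\frac{g_j}{f_j}(x)=\frac{\min\{1,e^{-\mu_j(x-z)}\}}{I_jf_j(z)},\qquad\frac{g_j}\phi(x)=\frac{\min\{1,e^{\mu_j(x-z)}\}}{I_j\phi(z)}.$$
Let $\ell$ be either ratio, considered under the density in its denominator. Then $E\ell=1$ and $|\ell'|\le|\mu_j|\ell$. The Gaussian Poincaré inequality $\operatorname{var}\ell\le E(\ell')^2$ (Chernoff 1981), together with $\operatorname{var}\ell\le E\ell^2\le\sup\ell$, gives $\operatorname{var}\ell\le\min(1,\mu_j^2)\sup\ell$. Therefore
$$\frac{g_j}{f_j}\le\frac M{f_j(z)},\quad\operatorname{var}_{f_j}\frac{g_j}{f_j}\le\frac{2b_j}{f_j(z)},\qquad\frac{g_j}\phi\le\frac M{\phi(z)},\quad\operatorname{var}_\phi\frac{g_j}\phi\le\frac{2b_j}{\phi(z)}. \tag{A.4}$$

Let $Q_j$ be the law of the unordered sample in which $Z_j$ and one null observation are removed and an independent draw from $g_j$ is added. It can be obtained from $P_0$ by changing the law of $Z_j$ to $g_j$. It can also be obtained from $P_j$ by changing the law of any one of the $m_0$ null observations to $g_j$.

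Put $\varepsilon_j=(\eta+b_j/K)/8\le1/4$. Lemma A.3 gives $\sum\omega_j\varepsilon_j\le\eta\Lambda/2$. The quantity to be bounded is $\Delta_1+\Delta_2$, where
$$\Delta_1=\sigma\Big\{\sum_j\omega_j(1+\sigma\varepsilon_j)Q_jh-\Lambda P_0h\Big\},\qquad\Delta_2=\sum_j\omega_j\,\sigma\{P_jh-(1+\sigma\varepsilon_j)Q_jh\}.$$

*Step 2: The term $\Delta_1$.* In the sample with one null removed, let
$$W=\sum_j\omega_j(1+\sigma\varepsilon_j)\frac{g_j}{f_j}(Z_j).$$
The first description of $Q_j$ gives $\Delta_1=E\{h\,\sigma(W-\Lambda)\}$. Moreover,
$$\sigma(EW-\Lambda)=-\eta\Lambda+\sum_j\omega_j\varepsilon_j\le-\eta\Lambda/2.$$
By (A.4) and $\omega_j\le f_j(z)$, the summands of $W$ lie in $[0,2H]$, and $\operatorname{var}W\le4\sum\omega_jb_j\le4H\eta\Lambda$. Lemma A.2 gives
$$\Delta_1\le E(|W-EW|-\eta\Lambda/2)_+\lesssim H\Psi(y).$$

*Step 3: The term $\Delta_2$.* In the sample with $Z_j$ removed, let
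$$W_j=\frac\Lambda{m_0}\sum_{i:\mu_i=0}\frac{g_j}\phi(Z_i).$$
Then $EW_j=\Lambda$, and the second description of $Q_j$ gives $Q_jh=E(hW_j)/\Lambda$. By (A.4), the summands of $W_j$ are at most $\lambda M\le H$, and $\operatorname{var}W_j\le2\lambda\Lambda b_j\le16H\Lambda\varepsilon_j$. With $y_j=8\Lambda\varepsilon_j/H$, Lemma A.2 gives
$$\begin{aligned}\sigma\{P_jh-(1+\sigma\varepsilon_j)Q_jh\}&=E\big[h\{-\varepsilon_j-\sigma(1+\sigma\varepsilon_j)(W_j/\Lambda-1)\}\big]\\&\le\frac2\Lambda E(|W_j-\Lambda|-\Lambda\varepsilon_j/2)_+\lesssim\frac H\Lambda\Psi(y_j).\end{aligned}$$
We have $y_j\ge y$, $\sum\omega_j/\Lambda\le2$, and $\sum\omega_jy_j/\Lambda\le4y$. These facts and the Cauchy–Schwarz inequality yield
$$\sum_j\frac{\omega_j}\Lambda\Psi(y_j)\le\min(2/y,\sqrt{8y}).$$
Hence $\Delta_2\lesssim H\Psi(y)$. ∎

*Proof of Theorem 3.* A symmetric rule rejects an observation equal to $z$ with a probability $d_z$ that is a function of the unordered remaining sample. By independence,
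$$E(N_{11}-\lambda N_{10})=\int\Big\{\sum_jf_j(z)P_jd_z-\Lambda(z)P_0d_z\Big\}\,dz.$$
Subtracting the same expression for the simple oracle shows that $\mathcal R_\lambda(\boldsymbol\delta^{SO})-\mathcal R_\lambda(\boldsymbol\delta)$ equals
$$\int_J\Big\{\sum_jf_jP_jd_z-\Lambda P_0d_z\Big\}\,dz+\int_{J^c}\Big\{\Lambda P_0(1-d_z)-\sum_jf_jP_j(1-d_z)\Big\}\,dz.$$
Replacing $f_j$ by $\omega_j$ leaves the first integrand unchanged and can only increase the second. By Lemma A.4,
$$\mathcal R_\lambda(\boldsymbol\delta^{SO})-\mathcal R_\lambda(\boldsymbol\delta)\lesssim(1+\lambda)\int K\,\Psi(y)\,dz,\qquad y(z)=\frac{\beta\phi(z)\eta(z)}{K(z)},$$
where $\beta=\lambda m_0/(1+\lambda)$. We bound the integral by an absolute constant on each of three regions. As before, $c$ is the endpoint nearest to $z$.

*Region $sM\le1/2$.* Here $s\le1/2$, $K\asymp1/s$, and $\phi(z)\asymp\phi(c)$. Let $\bar D(s)=\max_{u\le s}D(u)$. By Lemma A.3(d),
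$$y\asymp\bar y(s):=\beta\phi(c)\,s\bar D(s).$$
Since $\bar D$ is nondecreasing, $(\log\bar y)'\ge1/s$. Each side of each endpoint thus contributes at most a constant times
$$\int\Psi(\bar y)\,\frac{ds}s\le\int_0^\infty\Psi(v)\,\frac{dv}v=3.$$

*Region $1/2<sM\le8$.* Here $K\lesssim1/s$. Also $s\le8$, so $M$ is within a factor of 9 of $M_c=1+|c|$. Hence $1/(18M_c)\le s\le72/M_c$. Since $\Psi\le1$, the contribution is bounded.

*Region $sM>8$.* Here $K\asymp M$, so the part with $|z|\le2$ contributes a bounded amount. On the remaining part, $y\asymp\tilde y:=\beta\phi\eta/M$. By Lemma A.3(c),
$$-\operatorname{sgn}(z)(\log\tilde y)'\ge|z|-\frac1s-\frac1M\ge M\Big(\frac23-\frac18-\frac19\Big)\ge\frac M3.$$
On each interval of this part, a change of variables gives $\int M\Psi(\tilde y)\,dz\le9$. The number of such intervals is bounded, because $sM$ is piecewise quadratic with at most five pieces. ∎

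### Proof of Theorem 4

Write $U=EN_{11}$ and $V=EN_{10}$ for $\boldsymbol\delta$, and $U_*$ and $V_*$ for $\boldsymbol\delta^{SO}$. Both $V$ and $V_*$ are at most $\alpha m\le m_0/2$. Thus Theorem 3 applies with $\lambda=(1-t)/t$, and gives
$$U-\lambda V\le U_*-\lambda V_*+C/t. \tag{A.5}$$
The mFDR conditions say that $V\le\alpha U/(1-\alpha)$ and $V_*=\alpha U_*/(1-\alpha)$. Since
$$1-\frac{\lambda\alpha}{1-\alpha}=\frac{t-\alpha}{t(1-\alpha)}>0,$$
we obtain $U\le U_*+G$, where $G=C/(t-\alpha)$. This is the first claim.

Let $m_1=m-m_0$ and $\rho=(m_1-U_*)/(m_0-V_*)$, so that $\text{mFNR}(\boldsymbol\delta^{SO})=\rho/(1+\rho)$. Because $r\le1$ on $J$, we have $0\le\rho\le\lambda$. Average (A.5) and the inequality $U\le U_*+G$ with weights $\rho/\lambda$ and $1-\rho/\lambda$. As $C/t\le G$, the result is
$$(m_1-U)-\rho(m_0-V)\ge-G.$$
Finally, $ES\ge m_0-V\ge m_0/2$. Therefore
$$\text{mFNR}(\boldsymbol\delta)-\frac\rho{1+\rho}=\frac{(m_1-U)-\rho(m_0-V)}{(1+\rho)ES}\ge-\frac{2G}{m_0}.\qquad∎$$
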